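# Equivalence of least square algorithms in polynomial and kernel spaces via a doubling inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized least square algorithms in polynomial spaces are compared with those generated by Gaussian, inverse multiquadric, band-limited and other smooth kernels. For regularization parameters $\lambda\le n^{-1-\epsilon}$, each of these algorithms is shown to be matched by the others up to a constant factor, on every design and for every regression function. Among radial kernels with decreasing spectral density, those with this property are characterized. A corresponding comparison of prediction errors is proved for every input distribution. The main tool is a doubling inequality for the numerical rank of Gaussian kernel matrices on arbitrary point sets.

*Keywords:* Learning theory; Polynomial space; Rate of convergence; Degrees of freedom; Doubling inequality

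## 1. Introduction

The hypothesis space of a least square algorithm is usually chosen with no knowledge of the regression function or of the input distribution. This paper asks how much the choice matters. We compare polynomial spaces with the spaces of smooth kernels, one regression problem at a time.

Zhang, Cao and Xu [21] studied least squares over uniformly bounded polynomials with a penalty on the monomial coefficients. They used the Jackson operator to estimate the learning rate under an arbitrary input distribution. For analytic kernels, approximation errors and learning rates were studied in [15,7,9,12]. Such results concern the worst case over a smoothness class, and two algorithms with the same worst case may differ greatly on a given problem.

Direct comparisons are known for two algorithms that use the same features [5], and for a fixed sample when the kernel width tends to infinity [6,3]. Inclusions between kernel spaces [20] compare approximation power, but leave the variance open. The capacity estimates of [4,11,17] concern the worst design in a given domain, and those of [2] are asymptotic for a fixed regular set.

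The difficulty is that the variance on a general design has no simple formula. For unpenalized polynomials of degree $d$ in the plane, it is proportional to $d+1$ on a line, but can be of order $d^2$ on a transcendental curve. So the metric size of the design does not determine it. We shall compare variances without computing them.

Let $(x,y)$ be a random pair in $X\times\mathbb R$, where $X\subset\mathbb R^D$. Let $\mu$ be the distribution of $x$, and let $m(x)=\mathbf E(y|x)$. Given independent samples $(x_i,y_i)_{i=1}^n$ and a positive semidefinite kernel $K$ with reproducing kernel Hilbert space $\mathcal H_K$, set

$$f_{K,\lambda}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2+\lambda\|f\|_K^2\Big\}.\tag{1}$$

On $[-1,1]^D$ we consider two kernels for the polynomials of total degree at most $d$:

$$P_d(x,x')=\sum_{|\alpha|\le d}x^\alpha x'^\alpha,\qquad P_d^*(x,x')=\sum_{|\alpha|\le d}T_\alpha(x/2)T_\alpha(x'/2).$$

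Here $T_\alpha$ is a product of Chebyshev polynomials. The kernel $P_d$ gives the coefficient penalty of [21]. The norm given by $P_d^*$ equals the uniform norm on $[-2,2]^D$ up to a power of $d$, so it is a quadratic substitute for the uniform bound in [21].

Next let $\rho$ be an even probability density on $\mathbb R^D$. For a width $\gamma>0$ and for $L\ge1$, put

$$K_\gamma(x,x')=\int\cos\frac{\omega\cdot(x-x')}{\gamma}\,\rho(\omega)\,d\omega,\qquad \Omega(L)=\inf\Big\{u:\int_{|\omega|>u}\rho\le e^{-L}\Big\}.$$

**Definition 1.** The family $K_\gamma$ is *admissible* if $\rho\in L^p$ for some $p>1$, and there is $a\ge1$ such that for all $L\ge1$

$$\Omega(2L)\le a\,\Omega(L),\tag{2}$$

$$\rho(\omega)\ge e^{-aL}\quad\text{for }|\omega|\le\Omega(L)/a.\tag{3}$$

It is *analytic* if in addition $\Omega(L)=O(L)$.

Examples are given in Section 3. The basic one is the Gaussian kernel $G_b(x,x')=e^{-b|x-x'|^2}$.

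A *design* $\mathbf x$ is a finite sequence in $X$, with repetitions allowed. Write $K[\mathbf x]$ for its kernel matrix, and put $S=K[\mathbf x](K[\mathbf x]+n\lambda I)^{-1}$. Let $S'$ be the same matrix for a second pair $(K',\lambda')$.

**Definition 2.** The pair $(K',\lambda')$ *simulates* $(K,\lambda)$ on $X$ with constant $C$ if, for every design of $n$ or $n+1$ points in $X$ and every vector $\mathbf y$,

$$\|\mathbf y-S'\mathbf y\|\le2\|\mathbf y-S\mathbf y\|\qquad\text{and}\qquad\operatorname{tr}S'\le C\operatorname{tr}S^2 .$$

With noise variance $\sigma^2$ and $\mathbf m=(m(x_i))_i$, the mean squared error of (1) on the design is $n^{-1}(\|\mathbf m-S\mathbf m\|^2+\sigma^2\operatorname{tr}S^2)$. A simulating algorithm therefore has at most $\max(4,C)$ times this error, whatever the design, the regression function and the noise level.

For $\lambda<1/n$ we write

$$\kappa=\frac{\log(1/\lambda)}{\log(1/(n\lambda))}.$$

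Thus $\kappa\le1+1/\epsilon$ when $\lambda\le n^{-1-\epsilon}$, and $\kappa=O(\log n)$ when $\lambda\le1/(2n)$. Unless stated otherwise, the positive constants $c,C,q,n_0$ depend only on $D$ and on the densities $\rho$ involved.

**Theorem 1.** *Let $K_\gamma$ be admissible, and let $X=[-1,1]^D$.*

*(a) Suppose that the family is analytic, and fix $\gamma$. For every $\lambda\le c/n$ there is $d\le C\log(1/\lambda)$ such that $(P_d,\lambda^q)$ simulates $(K_\gamma,\lambda)$ with constant $C\kappa^C$. Here the constants may depend on $\gamma$.*

*(b) For every $\lambda\le c/n$ and every $\gamma\in[\lambda,1]$ there is $d$ such that $(P_d^*,\lambda^q)$ simulates $(K_\gamma,\lambda)$ with constant $C\kappa^C$.*

*(c) Conversely, let $d\ge1$. The pair $(P_d,\lambda)$ with $\lambda\le n^{-2}e^{-Cd}$, and the pair $(P_d^*,\lambda)$ with $\lambda\le n^{-2}(2d)^{-C}$, are each simulated with constant $C$ by $(K_\gamma,\lambda^q)$ for a suitable $\gamma$.*

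**Theorem 2.** *Let $K_\gamma$ and $K'_\gamma$ be two admissible families. For every $\gamma>0$ and $\lambda\le c/n$ there is $\gamma'$ such that $(K'_{\gamma'},\lambda^q)$ simulates $(K_\gamma,\lambda)$ on $\mathbb R^D$ with constant $C\kappa^C$.*

The matching parameters do not depend on the data. The next result shows that condition (2) is the right one.

**Theorem 3.** *Let $\rho$ be radial, nonincreasing and in $L^p$ for some $p>1$. Then the following are equivalent.*

*(i) Condition (2) holds for some $a$.*

*(ii) There is $C_0$ such that, for all large $n$, the pair $(K_1,n^{-2})$ is simulated on $\mathbb R^D$ with constant $C_0$ by some $(G_b,\lambda')$ with $\lambda'\le n^{-2}$.*

We turn to the prediction error $\mathcal R(f)=\mathbf E\int(f-m)^2d\mu$. Let $\pi_M$ denote truncation to $[-M,M]$, and let

$$p_n(u)=\mathrm{Prob}\{\min_{i\le n}|x-x_i|>u\}$$

be the probability that a new input is isolated. On $[-1,1]^D$, a partition into cells of diameter at most $u$ gives $p_n(u)\le C(1+1/u)^D/n$.

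**Theorem 4.** *Suppose that $\mathbf E(y^2|x)\le M^2$ and $\operatorname{Var}(y|x)\ge\sigma^2>0$. Let $K_\gamma$ be admissible, $n\ge n_0$ and $\lambda\le n^{-2}$. Let $(K',\lambda')$ be the pair constructed for $(K_\gamma,\lambda)$ in Theorem 1(a), 1(b) or 2, with constants depending on the same quantities as there. Then for every $\mu$ on the corresponding set $X$,*

$$\mathcal R(\pi_Mf_{K',\lambda'})\le C\Lambda\frac{M^2}{\sigma^2}\,\mathcal R(f_{K_\gamma,\lambda})+CM^2p_n(c\gamma).$$

*Here $\Lambda=1$ if $K_\gamma$ is Gaussian, and $\Lambda=\log\log(1/\lambda)$ in general.*

In particular, the penalty of [21] competes with the best tuned Gaussian algorithm of fixed width on every problem.

**Corollary 1.** *Fix $b>0$. For $n\ge n_0$ and every distribution on $[-1,1]^D\times\mathbb R$ satisfying the moment conditions of Theorem 4,*

$$\inf_{d,\lambda}\mathcal R(\pi_Mf_{P_d,\lambda})\le C\frac{M^2}{\sigma^2}\inf_{\lambda>0}\mathcal R(f_{G_b,\lambda})+CM^2\frac{(\log n)^D}{n},$$

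*where $C$ and $n_0$ depend only on $b$ and $D$.*

In the other direction, Jackson's theorem passes to every admissible kernel without a logarithmic loss.

**Corollary 2.** *Let $X=[-1,1]^D$ and $\mathbf E(y^2|x)\le M^2$. Suppose that $m$ extends to a function of Hölder smoothness $s>0$ on $[-2,2]^D$. For every admissible family there are $\gamma$ and $\lambda\ge n^{-C}$, independent of the distribution, such that for $n\ge2$*

$$\mathcal R(\pi_Mf_{K_\gamma,\lambda})\le Cn^{-2s/(2s+D)}.$$

*Here $C$ also depends on $s$, $M$ and the Hölder norm, but not on $\mu$.*

Section 2 proves the doubling inequality and approximates all our kernels by Gaussians. Section 3 lists examples. The results above are proved in Section 4, and Section 5 concludes.

## 2. Doubling inequality and approximation of kernels

We write $K\preceq K'$ if $K'-K$ is positive semidefinite. Remainders denoted by $E$ or $F$ are always positive semidefinite. Products of kernels are taken pointwise, and they preserve $\preceq$ by Schur's theorem.

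**Definition 3.** For a design $\mathbf x$ and thresholds $\delta=(\delta_i)$, let $N(K,\delta)$ be the least dimension of a subspace $R\subset\mathcal H_K$ such that $\operatorname{dist}(K(x_i,\cdot),R)^2\le\delta_i$ for all $i$. A number $\delta$ stands for constant thresholds.

This quantity is nonincreasing in $\delta$. It is monotone and subadditive in the design, and it is at most the number of points.

**Lemma 1.** *(a) $N(K,\delta)\le r$ if and only if $K[\mathbf x]\preceq F+E$ with $\operatorname{rank}F\le r$ and $E_{ii}\le\delta_i$.*

*(b) Suppose that $K\preceq uK'+E$ with $E(x,x)\le v$. Then $N(K,u\delta+v)\le N(K',\delta)$. Moreover, every $f\in\mathcal H_K$ equals $g+h$, where $\|g\|_{K'}^2\le u\|f\|_K^2$ and $h(x)^2\le v\|f\|_K^2$.*

*(c) Let $\tau=n\lambda$. Then $N(K,\tau)\le4\operatorname{tr}S^2$. If $K[\mathbf x]\preceq F+E$, then $\operatorname{tr}S\le\operatorname{rank}F+\operatorname{tr}E/\tau$.*

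**Proof.** (a) Projection onto $R$ and $R^\perp$ gives $F$ and $E$. Conversely, $F+E$ is the Gram matrix of vectors $u_i\oplus v_i$ with $u_i\in\mathbb R^r$ and $|v_i|^2\le\delta_i$. The matrix inequality gives a linear contraction sending $u_i\oplus v_i$ to $K(x_i,\cdot)$. Take $R$ to be the image of $\mathbb R^r\oplus0$.

(b) The first claim follows from (a). By Aronszajn's inclusion and sum theorems [1], $f=g+h$ with $u^{-1}\|g\|_{K'}^2+\|h\|_E^2\le\|f\|_K^2$. This gives the second claim.

(c) By (a), $N(K,\tau)$ is at most the number of eigenvalues of $K[\mathbf x]$ above $\tau$. Each of them contributes at least $1/4$ to $\operatorname{tr}S^2$. The last claim follows from Weyl's eigenvalue inequalities. □

The following theorem is the basis of the paper. It is a quantitative analogue of the classical growth bounds for Hilbert functions [13]. The trace identity in its proof is akin to the normalization of the optimal cloning map in [19].

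**Theorem 5** (Doubling inequality). *For every design in $\mathbb R^D$, every $b>0$, all thresholds $\delta_i>0$ and every integer $t\ge2$,*

$$N\big(G_{tb},(2\delta_i^t)\big)\le2t^{D+1}N\big(G_b,(\delta_i)\big).$$

**Proof.** The functions

$$e^{b}_\alpha(x)=\Big(\frac{(2b)^{|\alpha|}}{\alpha!}\Big)^{1/2}x^\alpha e^{-b|x|^2}$$

form an orthonormal basis of $\mathcal H_{G_b}$ (see [16]). We have $e^b_\alpha e^{(t-1)b}_\beta=c_{\alpha\beta}e^{tb}_{\alpha+\beta}$, where

$$c_{\alpha\beta}^2=\binom{\alpha+\beta}{\alpha}t^{-|\alpha|}(1-1/t)^{|\beta|}.$$

The negative binomial series gives $\sum_\beta c_{\alpha\beta}^2=t^D$ for every $\alpha$. For fixed $\beta$ the functions $e^{tb}_{\alpha+\beta}$ are orthonormal. Hence

$$\sum_\beta\big\|g\,e_\beta^{(t-1)b}\big\|^2_{G_{tb}}=t^D\|g\|_{G_b}^2\qquad\text{for all }g\in\mathcal H_{G_b}.\tag{4}$$

Let $r=N(G_b,\delta)$, and let $g_1,\dots,g_r$ be an orthonormal basis of an optimal subspace. Put $U(x,x')=\sum_jg_j(x)g_j(x')$ and $W=G_b-U$. Then $0\preceq W\preceq G_b$ and $W(x_i,x_i)\le\delta_i$. Since $G_{tb}=G_b^t$,

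$$G_{tb}-W^t=U\sum_{j=0}^{t-1}G_b^jW^{t-1-j}\preceq t\,U\,G_{(t-1)b}.\tag{5}$$

On $\mathcal H_{G_{tb}}$ consider the positive operator $T=t\sum_{j,\beta}h_{j\beta}\otimes h_{j\beta}$, where $h_{j\beta}=g_je_\beta^{(t-1)b}$. The right side of (5) is the kernel $\langle TG_{tb}(x,\cdot),G_{tb}(x',\cdot)\rangle$.

By (4), $\operatorname{tr}T=t^{D+1}r$. So $T$ has at most $2t^{D+1}r$ eigenvalues above $1/2$. Separating these eigenvalues gives

$$G_{tb}-W^t\preceq F+\tfrac12G_{tb},\qquad\operatorname{rank}F\le2t^{D+1}r.$$

Thus $G_{tb}\preceq2F+2W^t$, and Lemma 1(a) applies. □

The spectral density of $G_b$ is $\nu_b(\omega)=(4\pi b)^{-D/2}e^{-|\omega|^2/(4b)}$. Comparison of densities and Markov's inequality give

$$G_b\preceq(b'/b)^{D/2}G_{b'}\quad(b\le b'),\qquad\int_{|\omega|>u}\nu_b\le2^{D/2}e^{-u^2/(8b)}.\tag{6}$$

Write $N_b(L)=N(G_b,e^{-L})$.

**Lemma 2.** *Let $B\ge1$ and $L\ge1$. If $L'\le BL$ and $e^{-BL}b\le b'\le Bb$, then $N_{b'}(L')\le C(B,D)N_b(L)$.*

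**Proof.** Choose an integer $t\ge2$ with $t\ge\log2+\frac D2\log t+(\frac D2+1)B$. By (6), $G_{b'}\preceq(te^{BL})^{D/2}G_{tb}$. Also $2(te^{BL})^{D/2}e^{-tL}\le e^{-BL}$. Now apply Lemma 1(b) and Theorem 5. □

To carry this over to other kernels, write $K\prec_{u,v}K'$ if $K\preceq e^uK'+E$ on $X$ with $E(x,x)\le e^{-v}$.

**Definition 4.** Let $A,L_*\ge1$. A kernel $K$ is *$(A,L_*)$-regular* on $X$, with *scale* $b(\cdot)$, if $1\le K(x,x)\le e^{AL_*}$ and, for all $L\ge L_*$,

$$K\prec_{AL,L}G_{b(L)},\qquad G_{b(L)}\prec_{AL,L}K,\tag{7}$$

$$e^{-AL}b(L)\le b(L')\le Ab(L)\quad\text{for }L\le L'\le2L.\tag{8}$$

Iterating (8) and using Lemma 2, we get

$$N_{b(L')}(L')\le C(A,B,D)\,N_{b(L)}(L)\quad\text{for }L_*\le L\le L'\le BL.\tag{9}$$

**Lemma 3.** *Let $K$ be $(A,L_*)$-regular, and let $L\ge2(A+1)L_*$. On every design, with $C=C(A,D)$,*

$$C^{-1}N_{b(L)}(L)\le N(K,e^{-L})\le CN_{b(L)}(L),\qquad N(K,e^{-2L})\le CN(K,e^{-L}).$$

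**Proof.** Use the first relation in (7) at level $2L$. Lemma 1(b) and Lemma 2 give

$$N(K,e^{-L})\le N(K,2e^{-2L})\le N_{b(2L)}(2(A+1)L)\le CN_{b(L)}(L).$$

Use the second relation at level $\ell=L/(A+1)\ge2L_*$. It gives

$$N_{b(\ell)}(\ell/2)\le N(G_{b(\ell)},2e^{-\ell})\le N(K,e^{-L}).$$

By (9) and Lemma 2, $N_{b(L)}(L)\le CN_{b(\ell)}(\ell/2)$. This proves the two-sided bound, and the last claim follows from it and (9). □

We now verify regularity. We repeatedly use the following fact: if feature vectors split as $\phi_x=\phi'_x+\phi''_x$, then their Gram kernel is $\preceq$ twice the sum of the two Gram kernels. Complex $L^2$ spaces are regarded as real Hilbert spaces.

**Proposition 1.** *For an admissible family there is $A$ such that every $K_\gamma$ is $(A,1)$-regular on $\mathbb R^D$, with scale*

$$b(L)=\frac{\Omega(L)^2}{8a^2(D+1)L\gamma^2}.$$

**Proof.** By dilation we may take $\gamma=1$. Condition (2) gives (8). It also gives $\Omega(1)\le\Omega(L)\le CL^C$, so $|\log b|\le CL$ for $b=b(L)$. To prove $K\prec_{u,v}K'$ it suffices to bound the spectral density of $K$ by $e^u$ times that of $K'$, outside a symmetric set of mass at most $e^{-v}$ under the first density.

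By (6), the set $|\omega|>\Omega(L)/a$ has $\nu_b$-mass at most $2^{D/2}e^{-(D+1)L}\le e^{-L}$. Outside it, (3) gives $\nu_b\le(4\pi b)^{-D/2}\le e^{CL}\rho$.

Since $\rho\in L^p$, the set $\{\rho>e^{C_1L}\}$ has $\rho$-mass at most $e^{-2L}$ for a suitable $C_1$. So does the set $|\omega|>\Omega(2L)$. Outside these two sets, $|\omega|^2/(4b)\le CL$ by (2), and hence $\rho\le e^{CL}\nu_b$. □

**Proposition 2.** *There are $\theta,A>0$, depending only on $D$, such that the following hold on $[-1,1]^D$ for all $d\ge1$.*

*(a) $P_d$ is $(A,d)$-regular with scale $b_d(L)=\theta de^{-L/d}$.*

*(b) $P_d^*$ is $(A,1+\log d)$-regular with scale $b_d^*(L)=\max(1,d/L)\,b_d(L)$.*

**Proof.** Condition (8) is immediate. The number of indices with $|\alpha|\le d$ is at most $\min\{(D+1)^d,(d+1)^D\}$, which gives the bounds on the diagonal. It remains to prove (7).

(a) We prove both relations, with $A=A(\theta,D)$, whenever

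$$L\ge d,\qquad\theta\le be^{L/d}/d\le1/(8eD^2).\tag{10}$$

The kernel $G_b$ is the Gram kernel of $\omega\mapsto e^{i\omega\cdot x}$ in $L^2(\nu_b)$. Split off the Taylor polynomial of degree $d$ in $x$. By the Cauchy–Schwarz inequality, its Gram kernel is at most

$$\Big(\sum_\alpha\frac1{\alpha!^2}\int\omega^{2\alpha}\nu_b\Big)P_d\preceq e^{4bD}P_d.$$

The remainder has squared norm at most

$$\int\frac{|\omega\cdot x|^{2d+2}}{(d+1)!^2}\,\nu_b\le\frac{(4bD)^{d+1}}{(d+1)!}\le\frac12e^{-L}.$$

Hence $G_b\prec_{2L,L}P_d$.

For the converse let $w(x)=e^{-b|x|^2}$ and $v(x)=\sum_{j<d}(b|x|^2)^j/j!$. Then

$$0\le1-wv\le(bD)^d/d!\le(8D)^{-d}e^{-L}.$$

Split $x^\alpha=wvx^\alpha+(1-wv)x^\alpha$. The second parts contribute a remainder with diagonal at most $2(D+1)^d(8D)^{-2d}e^{-2L}\le e^{-L}$. The coefficients of $v$ have absolute sum at most $e^{bD}$, so $v(x)v(x')P_d\preceq e^{2bD}P_{3d}$. Finally, the basis $e_\alpha^b$ shows that

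$$w(x)w(x')P_{3d}\preceq(3d/(2b))^{3d}G_b\preceq e^{CL}G_b.$$

Thus $P_d\prec_{CL,L}G_b$.

(b) Put $b=b_d^*(L)$. We choose a large $C_1$, then a small $c_0$, then a small $\theta$, all depending only on $D$.

*Case 1: $L\ge c_0d$.* We use Bernstein's growth inequality [18]: $|p(z)|\le(1+2|z|)^d\max_{[-1,1]}|p|$ for complex $z$ and $\deg p\le d$. Applied in each variable, it shows that both coefficient norms are within a factor $e^{Cd}$ of the uniform norm on $[-1,1]^D$. Thus

$$e^{-C_2d}P_d\preceq P_d^*\preceq e^{C_2d}P_d$$

for some $C_2=C_2(D)\ge1$. Let $L'=L+C_2d\le CL$. The number $be^{L'/d}/d$ lies in $[\theta,\theta e^{C_2}/c_0]$, so (10) holds at level $L'$ if $\theta$ is small. The relations of (a) at level $L'$ now give (7).

*Case 2: $1+\log d\le L\le c_0d$.* Here $\theta d^2/(eL)\le b\le\theta d^2/L$.

Expand $e^{i\omega\cdot x}=\sum_\alpha c_\alpha(\omega)T_\alpha(x/2)$ by substituting $x_j=2\cos u_j$. Parseval's identity gives $\sum|c_\alpha|^2\le2^D$. If $\|\omega\|_1\le d/12$, the function is bounded by $e^{d/4}$ for $|\operatorname{Im}u_j|\le1$. Then $|c_\alpha|\le2^De^{d/4-|\alpha|}$, and the terms with $|\alpha|>d$ sum to at most $Ce^{-d/4}$.

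By (6), the set $\|\omega\|_1>d/12$ has $\nu_b$-mass at most $e^{-L}/4$ if $\theta$ is small. Therefore

$$G_b\preceq2^{D+1}P_d^*+E,\qquad E(x,x)\le Ce^{-d/2}+e^{-L}/2\le e^{-L},$$

provided that $c_0$ is small.

For the converse let $\ell=\lceil C_1L\rceil$, so that $2\le\ell\le d$. We use a standard cut-off (see [10, Section 1.3]). Let $\chi$ be the indicator of $[-\frac54,\frac54]$ convolved with $\ell$ uniform densities on $[-\frac1{4\ell},\frac1{4\ell}]$. It equals $1$ on $[-1,1]$, vanishes outside $[-\frac32,\frac32]$, and satisfies $|\chi^{(i)}|\le(4\ell)^i$ for $i\le\ell$.

Let $p(x)=\cos(j\arccos(x/2))$ with $j\le d$. On discs of radius $\ell/(4d)$ centred in $[-\frac32,\frac32]$ we have $|p|\le e^\ell$. Cauchy's estimate gives $|p^{(i)}|\le e^\ell(4d)^i$ on that interval for $i\le\ell$. Hence $|(p\chi)^{(\ell)}|\le(8ed)^\ell$, and

$$|\widehat{p\chi}(\omega)|\le3\min\{1,(8ed/|\omega|)^\ell\}.$$

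Discarding the frequencies $|\omega|>8e^2d$ changes $p\chi$ by at most $60de^{-\ell}$. In the one-dimensional Gaussian space, the resulting function has squared norm at most

$$\int_{|\omega|\le8e^2d}\frac{|\widehat{p\chi}|^2}{\nu_b}\le Cd\sqrt b\,e^{Cd^2/b}\le e^{CL}.$$

Taking tensor products, each $T_\alpha(x/2)$ is within $Cde^{-\ell}$, on the cube, of a function of squared $G_b$-norm at most $e^{CL}$. Summing over $\alpha$ and using $\log d\le L$, we obtain

$$P_d^*\preceq e^{CL}G_b+E,\qquad E(x,x)\le C(d+1)^{D+2}e^{-2\ell}\le e^{-L},$$

provided that $C_1$ is large. □

## 3. Applying to particular kernels

If $\rho$ is radial and nonincreasing, then (3) follows from (2), after increasing $a$. Indeed, for $|\omega|\le\Omega(L)$,

$$\rho(\omega)\ge\frac{e^{-L}-e^{-2L}}{\operatorname{vol}\{|\omega'|\le\Omega(2L)\}}\ge e^{-CL}.$$

Hence the following families are admissible and analytic. With $L=\log(1/\lambda)$, the table also shows the orders of the parameters constructed in Section 4.

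| Kernel | $\Omega(L)$ | Width matching a Gaussian of width $\gamma$ | Degree in Theorem 1(a) |
|---|---|---|---|
| Gaussian | $\sqrt L$ | $\gamma$ | $L/\log L$ |
| $(1+\lvert x-x'\rvert^2)^{-\beta}$, $\beta>0$ | $L$ | $\gamma\sqrt L$ | $L$ |
| $\rho$ uniform on a ball | $1$ | $\gamma/\sqrt L$ | $L/\log L$ |

The densities $\rho\propto e^{-|\omega|^\alpha}$ are admissible for every $\alpha>0$, though they are not analytic for $\alpha<1$. Condition (2) fails for the Laplace and Matérn kernels. It also fails for the infinitely differentiable kernel with $\rho\propto e^{-\log^2(1+|\omega|)}$. By Theorem 3, these kernels do not have property (ii).

## 4. Proofs of Theorems 1–4

We first compare two regular kernels whose scales agree at one pair of levels.

**Proposition 3.** *Let $K$ be $(A,L_*)$-regular with scale $b$, and let $K'$ be $(A,L_*')$-regular with scale $b'$. Let $\lambda=e^{-L}$ with $L\ge\max\{2(A+1)L_*,D\log B\}$. Suppose that some $L_2\ge L_*'$ satisfies*

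$$10(A+1)L\le L_2\le BL,\qquad b(10L)\le b'(L_2)\le B\,b(10L).\tag{11}$$

*Put $q=4AB$ and $\lambda'=\lambda^q$. Then on every design of $n$ or $n+1$ points,*

$$\|\mathbf y-S'\mathbf y\|\le(1+2\lambda)\|\mathbf y-S\mathbf y\|,\qquad\operatorname{tr}S'\le C\,N(K,\lambda),\tag{12}$$

*where $C=C(A,B,D)$. If also $n\lambda\le e^{-2(A+1)L_*}$, then $(K',\lambda')$ simulates $(K,\lambda)$ with constant $C\kappa^C$.*

**Proof.** Apply (7) to $K$ at level $10L$, then (6), and then (7) to $K'$ at level $L_2$. Since $B^{D/2}\le e^L$, we obtain

$$K\preceq e^{2ABL}K'+E,\qquad E(x,x)\le e^{(10A+1)L-L_2}+e^{-10L}\le e^{-8L}.$$

Let $f$ minimize $\|\mathbf y-f(\mathbf x)\|^2+n\lambda\|f\|_K^2$. Then $f(\mathbf x)=S\mathbf y$ and $n\|f\|_K^2\le e^L\|\mathbf y\|^2$. By Lemma 1(b), $f=g+h$ with

$$\|h(\mathbf x)\|^2\le e^{-6L}\|\mathbf y\|^2,\qquad n\lambda'\|g\|_{K'}^2\le e^{-6L}\|\mathbf y\|^2.$$

Using $g$ as a competitor in the minimization for $(K',\lambda')$, we get

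$$\|\mathbf y-S'\mathbf y\|\le\big(\|\mathbf y-g(\mathbf x)\|^2+n\lambda'\|g\|^2_{K'}\big)^{1/2}\le\|\mathbf y-S\mathbf y\|+2e^{-3L}\|\mathbf y\|.$$

The eigenvalues of $K[\mathbf x]$ are at most $2ne^{AL_*}$, so $I-S\succeq e^{-2L}I$. This proves the first inequality in (12).

By Lemma 1(a) and (c), $\operatorname{tr}S'\le N(K',\lambda')+2$. Since $qL\ge2(A+1)L_*'$, Lemma 3, (9) and Lemma 2 give

$$N(K',\lambda')\le CN_{b'(qL)}(qL)\le CN_{b'(L_2)}(L_2)\le CN_{b(10L)}(10L)\le CN_{b(L)}(L)\le CN(K,\lambda).$$

Also $N(K,\lambda)\ge1$, because $K(x,x)\ge1$. This proves the second inequality in (12).

Finally, apply the last bound of Lemma 3 $\lceil\log_2\kappa\rceil$ times, and then Lemma 1(c):

$$N(K,\lambda)\le C\kappa^CN(K,n\lambda)\le4C\kappa^C\operatorname{tr}S^2.\qquad\square$$

In what follows, $A$ is a regularity constant common to the kernels involved. Taking $c$ small makes $\log(1/(n\lambda))$, and hence $L$, as large as needed.

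**Proof of Theorem 1.** (a) By Proposition 1, the scale of $K_\gamma$ satisfies $c/L\le b(10L)\le CL$. Put $L_2=BL$, where $B\ge10(A+1)$ is so large that $b_{\lfloor L_2\rfloor}(L_2)\ge b(10L)$. Let $d$ be the least positive integer with $b_d(L_2)\ge b(10L)$.

Then $d\le L_2$ and $e^{L_2/d}\le CL^2$, so $d\ge cL/\log L$. For large $L$ it follows that

$$\frac{b_d(L_2)}{b_{d-1}(L_2)}=\frac d{d-1}\exp\frac{L_2}{d(d-1)}\le2e\le B.$$

By the minimality of $d$, (11) holds. Apply Proposition 3.

(b) Now $c/L\le b(10L)\le e^{3L}$ for large $L$, uniformly in $\gamma\in[\lambda,1]$. Put $B=10(A+1)$ and $L_2=BL$. Let $d$ be the least positive integer with $b_d^*(L_2)\ge b(10L)$.

Then $d\le\lceil e^{2L}\rceil$, so $1+\log d\le L_2$. Either $d>L_2$, or the argument of (a) gives $d\ge cL/\log L$. In both cases $b_d^*(L_2)/b_{d-1}^*(L_2)\le4e\le B$. So (11) holds, and Proposition 3 applies.

(c) Put $B=10(A+1)$ and $L_2=BL$. The scale of $K_\gamma$ is proportional to $\gamma^{-2}$. Choose $\gamma$ so that its value at $L_2$ equals $b_d(10L)$ or $b_d^*(10L)$, respectively. The assumptions on $\lambda$ give the remaining hypotheses of Proposition 3, and they also give $\kappa\le2$. □

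**Proof of Theorem 2.** Put $B=10(A+1)$ and $L_2=BL$, and choose $\gamma'$ so that $b'(L_2)=b(10L)$. Apply Propositions 1 and 3. □

**Proof of Theorem 3.** By Section 3 and Theorem 2, (i) implies (ii). Assume (ii). For large $n$ put

$$\ell=\log n,\quad k=\lceil\ell^2\rceil,\quad r=k^D,\quad h=\frac{4\pi\sqrt D}{\Omega(3\ell/2)},\quad Z=h\{1,\dots,k\}^D .$$

Let $\tau=1/n$ and $\tau'=n\lambda'\le1/n$. All numbers $N$ below refer to $Z$, and constants may depend on $C_0$.

*Step 1.* The density $\rho$ is a mixture of uniform densities on centred balls. Balls of radius $u\ge\Omega(3\ell/2)$ carry weight at least $n^{-3/2}$. Tile $\mathbb R^D$ by cubes of side $2\pi/h$. The cubes contained in such a ball cover the ball of radius $u/2$. On each cube the functions $e^{i\omega\cdot z}$, $z\in Z$, are orthogonal. Hence

$$K_1[Z]\succeq2^{-D}n^{-3/2}I.$$

*Step 2.* Take a design of $n$ points of $Z$ in which each point occurs at least $\lfloor n/r\rfloor$ times. By Step 1, its $K_1$-matrix has $r$ eigenvalues above $3\tau$. On their eigenspace,

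$$\|\mathbf y-S'\mathbf y\|\le2\|\mathbf y-S\mathbf y\|\le\|\mathbf y\|/2.$$

So the Gaussian matrix has $r$ eigenvalues at least $\tau'$, and Lemma 1(a) forces $N(G_b,\tau'/(2n))=r$. Since $\tau'^3\le\tau'/(2n)$, Lemma 2 yields $N(G_b,\tau')\ge cr$.

*Step 3.* Now take the design consisting of $Z$ and $n-r$ further copies of one point $z_0\in Z$. Adjoin $K_1(z_0,\cdot)$ to a subspace realizing $N(K_1,\tau/r)$. The squared distances of the kernel sections to the enlarged subspace sum to at most $\tau$. Lemma 1(c) gives

$$cr\le4\operatorname{tr}S'\le4C_0\operatorname{tr}S\le4C_0\big(N(K_1,\tau/r)+2\big).\tag{13}$$

*Step 4.* Let $\vartheta=h\sqrt D\,\Omega(5\ell/4)$ and $j=\lceil e^2\vartheta k+\ell\rceil$. For $|\omega|\le\Omega(5\ell/4)$ and $z\in Z$ we have $|\omega\cdot z|\le\vartheta k$. So the Taylor polynomial of $e^{i\omega\cdot z}$ of degree $j-1$ has error at most $e^{-j}\le1/n$.

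Thus the features $e^{i\omega\cdot z}\in L^2(\rho)$ lie within squared distance $n^{-2}+n^{-5/4}\le\tau/r$ of a space of dimension at most $j^D$. By (13), $j\ge ck$. Since $\ell=o(k)$, this implies $\vartheta\ge c$, that is,

$$\Omega(3\ell/2)\le C\,\Omega(5\ell/4).$$

For large $L$, choose $n$ with $3L/4\le\log n\le4L/5$. We get $\Omega(9L/8)\le C\Omega(L)$. Six iterations give (2) for large $L$, and (2) is trivial for bounded $L$. □

For Theorem 4 we draw $n+1$ samples and put

$$\Gamma=\sum_i\sum_{j\ne i}\frac{S_{ij}^2}{(1-S_{ii})^2}.$$

The next lemma uses the leave-one-out argument of [8,14].

**Lemma 4.** *For any $K$ and $\lambda>0$, if $\mathbf E(y^2|x)\le M^2$, then*

$$(n+1)\mathcal R(\pi_Mf_{K,\lambda})\le\mathbf E\big\{4\|\mathbf m-S\mathbf m\|^2+12M^2\operatorname{tr}S\big\}.\tag{14}$$

*If also $\operatorname{Var}(y|x)\ge\sigma^2$, then*

$$(n+1)\mathcal R(f_{K,\lambda})\ge\mathbf E\big\{\|\mathbf m-S\mathbf m\|^2+\sigma^2\Gamma\big\}.\tag{15}$$

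**Proof.** Let $f^{(i)}$ be the estimator (1) computed without the $i$-th sample, and let $\varepsilon_j=y_j-m(x_j)$. The standard identity $(S\mathbf y)_i=(1-S_{ii})f^{(i)}(x_i)+S_{ii}y_i$ gives

$$(1-S_{ii})\big(f^{(i)}(x_i)-m(x_i)\big)=(S\mathbf m-\mathbf m)_i+\sum_{j\ne i}S_{ij}\varepsilon_j .$$

By exchangeability, $(n+1)\mathcal R$ is the expected sum of the squared leave-one-out errors. Conditioning on the inputs and using $0<1-S_{ii}\le1$ gives (15).

For (14), use the identity when $S_{ii}\le1/2$; truncation does not increase the error, because $|m|\le M$. When $S_{ii}>1/2$, the squared truncated error is at most $4M^2\le8M^2S_{ii}$. Sum over $i$ and use $\operatorname{tr}S^2\le\operatorname{tr}S$. □

It remains to bound $N(K,\lambda)$ by $\Gamma$. This is where variable thresholds in Theorem 5 are needed.

**Proposition 4.** *Let $K=K_\gamma$ be admissible, $n\ge n_0$ and $\lambda\le n^{-2}$. For a design of $n+1$ points, let $J$ be the number of indices $i$ with $\min_{j\ne i}|x_i-x_j|>c\gamma$. Then $N(K,\lambda)\le C(\Lambda\Gamma+J)$.*

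**Proof.** Put $\tau=n\lambda$, $Q=(K[\mathbf x]+\tau I)^{-1}$, $v_i=1/Q_{ii}$ and $V=\operatorname{diag}(v_i)$. Let $H=V^{-1/2}Q^{-1}V^{-1/2}$, so that $H^{-1}$ has unit diagonal. Since $I-S=\tau Q$, pairing $(i,j)$ with $(j,i)$ gives

$$\Gamma=\sum_{i\ne j}\frac{Q_{ij}^2}{Q_{ii}^2}\ge\sum_{i\ne j}\frac{Q_{ij}^2}{Q_{ii}Q_{jj}}=\operatorname{tr}(H^{-1}-I)^2 .$$

So $H$ has at most $4\Gamma$ eigenvalues above $2$. Hence $K[\mathbf x]\preceq F+2V$ with $\operatorname{rank}F\le4\Gamma$, and

$$N(K,(2v_i))\le4\Gamma.\tag{16}$$

Let $\ell_0=2(A+1)+D+5$ and $\eta=e^{-\ell_0}/2$. We divide the indices into three groups.

(i) *Indices with $v_i\le16\tau$.* On this part of the design, (16) gives $N(K,32\tau)\le4\Gamma$.

(ii) *Indices with $v_i>\eta$.* For every $j\ne i$,

$$v_i=\min\{u^{\top}Q^{-1}u:u_i=1\}\le2-2K(x_i,x_j)+2\tau.$$

If $c$ is small and $n_0$ is large, the right side is at most $\eta$ whenever $|x_i-x_j|\le c\gamma$. So there are at most $J$ such indices.

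(iii) *The set $Y$ of indices with $16\tau<v_i\le\eta$.* We claim that every $Y'\subset Y$ satisfies

$$|Y'|\le4N_{Y'}(K,(v_i/16)),\tag{17}$$

where the subscript restricts the design. Let $r=N_{Y'}(K,(v_i/16))$, and let $H'$ be the principal submatrix of $H$ on $Y'$.

The inverse of $H'$ is dominated by the corresponding submatrix of $H^{-1}$, so its trace is at most $|Y'|$. Thus at least $|Y'|/2$ eigenvalues of $H'$ are at least $1/2$. On the other hand, $\tau<v_i/16$, so Lemma 1(a) gives $H'\preceq F+E$ with $\operatorname{rank}F\le r$ and $\operatorname{tr}E\le|Y'|/8$. There are therefore at most $r+|Y'|/4$ such eigenvalues. This proves (17).

Suppose first that $K=G_b$. On $Y$ we have $2^{D/2}\cdot2(2v_i)^2\le v_i/16$. By (6), Theorem 5 with $t=2$, and (16),

$$N_Y(G_b,(v_i/16))\le N_Y\big(G_{2b},(2(2v_i)^2)\big)\le2^{D+4}\Gamma.$$

Hence $|Y|\le C\Gamma$.

In general, split $Y$ into the sets $Y_\ell=\{i\in Y:e^{-2\ell}<2v_i\le e^{-\ell}\}$ for $\ell=\ell_0,2\ell_0,4\ell_0,\dots$. At most $\log_2\log(1/\lambda)$ of them are nonempty. By (17), Lemma 3 and (16),

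$$|Y_\ell|\le4N_{Y_\ell}(K,e^{-4\ell})\le CN_{Y_\ell}(K,e^{-\ell})\le C\Gamma.$$

So $|Y|\le C\Lambda\Gamma$ in both cases.

Adding the three groups gives $N(K,32\tau)\le4\Gamma+J+C\Lambda\Gamma$. Finally, $32\tau\le\lambda^{1/4}$ for large $n$, so Lemma 3 gives $N(K,\lambda)\le CN(K,32\tau)$. □

**Proof of Theorem 4.** Apply (14) to $(K',\lambda')$, and then use (12) and Proposition 4:

$$(n+1)\mathcal R(\pi_Mf_{K',\lambda'})\le\mathbf E\big\{16\|\mathbf m-S\mathbf m\|^2+CM^2(\Lambda\Gamma+J)\big\}.$$

We have $\mathbf EJ=(n+1)p_n(c\gamma)$ and $\sigma\le M$. The theorem now follows from (15). □

**Proof of Corollary 1.** For $\lambda\le n^{-2}$, use Theorem 4 with the pair from Theorem 1(a), and note that $p_n(c\gamma)\le C/n$.

For $\lambda>n^{-2}$, use the pair that Theorem 1(a) assigns to $(G_b,n^{-2})$. It has $\operatorname{tr}S'\le(d+1)^D\le C(\log n)^D$. The quantity $\|\mathbf m-S\mathbf m\|$ is nondecreasing in $\lambda$. So (14), (12) and (15) bound the error of this pair by $16\mathcal R(f_{G_b,\lambda})+CM^2(\log n)^D/n$. □

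**Proof of Corollary 2.** Let $d=\lceil n^{1/(2s+D)}\rceil$. Jackson's theorem [18] gives a polynomial $p$ of degree at most $d$ with $|m-p|\le Cd^{-s}$ on $[-2,2]^D$. By Parseval's identity, $\|p\|_{P_d^*}\le C$. Take $\lambda_0=n^{-2}(2d)^{-C}$ as in Theorem 1(c). For the pair $(P_d^*,\lambda_0)$,

$$\|\mathbf m-S\mathbf m\|^2\le(n+1)\|m-p\|_\infty^2+n\lambda_0\|p\|^2_{P_d^*}\le Cnd^{-2s},\qquad\operatorname{tr}S^2\le(d+1)^D.$$

Apply (14) to the simulating pair $(K_\gamma,\lambda_0^q)$. It bounds the error by $C(d^{-2s}+d^D/n)$, as required. □

## 5. Conclusions

We have shown that polynomial spaces and the spaces of admissible kernels give equivalent least square algorithms on every design, and that condition (2) marks the boundary of this equivalence among radial kernels with decreasing spectral density. The monomial penalty of [21] corresponds to analytic kernels of fixed width. A quadratic form of its uniform bound also covers shrinking widths.

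The results have three limitations. The constants obtained grow at least exponentially with $D$. As $\lambda$ approaches $c/n$ we lose a power of $\log n$, and larger $\lambda$ are treated only in Corollary 1. Theorem 4 compares a truncated estimator with an untruncated one, and for non-Gaussian kernels it contains a factor $\log\log(1/\lambda)$ that we do not know to be necessary.
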